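# Monotone Games with Few Best Responses: A Sharp Threshold for Finding Equilibria in the Plane

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Marx (1993) obtains pure-strategy Nash equilibria from tangent-cone conditions on best responses. This paper shows that her existence theorems extend to vector strategies without greatest best responses, but that the fast algorithms of the lattice approach do not. Consider two players with strategies in the unit square whose best responses are monotone in her sense, proto-differentiable, and Lipschitz with a fixed constant $L\ge2$. With at most two best responses, an $\epsilon$-equilibrium can be found with $O(\log^2(1/\epsilon))$ best-response queries. With three, deterministic algorithms need $\Theta(1/\epsilon)$ queries and the problem is CLS-hard. With four, it is PLS-complete. If the Lipschitz condition is replaced by a vector form of her border condition, two best responses already give $\Theta(1/\epsilon)$ and PLS-completeness.

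## 1. Introduction.

The lattice approach to games shows both that an equilibrium exists and that one can be found quickly. Each player has a greatest best response, which is nondecreasing in the opponents' strategies, so Tarski's theorem applies. On a planar grid of side $M$, a Tarski fixed point can be found with $O(\log^2M)$ evaluations (Dang, Qi, and Ye (2020)), and this is optimal (Etessami et al. (2020)). In dimension $d$, time $(\log M)^{O(\log^2d)}$ suffices (Chen, Gao, Li, and Yannakakis (2026)).

Marx (1993) replaces the lattice assumptions by a condition on the tangent cones to the graph of the best response. Her leading example is a double-well payoff with two separate best responses. Her proofs still apply Tarski's theorem to the greatest best response. When strategies are vectors, however, the bottoms of two wells need not be comparable.

In this paper, I ask how much of the lattice theory survives in that case. Existence survives, and rounded best-response iteration reaches an $\epsilon$-equilibrium in $O(1/\epsilon)$ rounds in any fixed dimension. The main result says, in terms of the number of best responses, exactly when this slow method can be improved for two players with strategies in the unit square. The table gives deterministic query counts and complexity classes for the two kinds of games defined in Section 3.

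| Best responses | Lipschitz monotone games (fixed $L\ge2$) | Forward monotone games (jumps allowed) |
|---|---|---|
| 1 | $O(\log^2(1/\epsilon))$ | $O(\log^2(1/\epsilon))$ |
| at most 2 | $O(\log^2(1/\epsilon))$ | $\Theta(1/\epsilon)$, PLS-complete |
| at most 3 | $\Theta(1/\epsilon)$, CLS-hard | $\Theta(1/\epsilon)$, PLS-complete |
| at most $k$, $k\ge4$ | $\Theta(1/\epsilon)$, PLS-complete | $\Theta(1/\epsilon)$, PLS-complete |

The first row is the known Tarski bound. The lower bounds also hold for randomized algorithms, up to a factor $\log^2(1/\epsilon)$. Tarski's problem lies in PPAD. Hence, unless PLS $\subseteq$ PPAD, the extended existence theorem has no proof by an efficient reduction to the theorem of Tarski or of Brouwer.

Fixed points of order-preserving multifunctions go back to Smithson (1971), and Che, Kim, and Kojima (2021) develop the corresponding games. I know of no earlier complexity bounds for such multifunctions when they lack greatest and least values. The closest work is that of Etessami et al. (2020), whose "herringbone" functions I use as building blocks. The new observation is that one herringbone can be hidden between two others. For set-valued contractions with the metric as part of the input, Vlatakis-Gkaragkounis and Xiong (2026) prove CLS-completeness. A topological difference between two and three values appears in O'Neill (1957).

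Section 2 describes the computational problem. Section 3 defines the games, and Section 4 gives the existence theorem. Section 5 treats Lipschitz best responses, and Section 6 treats best responses that jump. Proofs are in the Appendix.

## 2. Computation in the Lattice Approach.

Vectors are ordered coordinatewise, and distances use the maximum norm. A game $\Gamma=(S_n,f_n)_{n\in N}$ has finitely many players. Player $n$ minimizes $f_n$, and her best responses to $t\in S_{-n}$ are
$$m_n(t)=\arg\min_{x\in S_n}f_n(t,x).$$
The game is *planar* if it has two players and $S_1=S_2=[0,1]^2$. It has *at most $k$ best responses* if $|m_n(t)|\le k$ for all $n$ and $t$.

**Definition:** A profile $x$ is an *$\epsilon$-equilibrium* if $\operatorname{dist}(x_n,m_n(x_{-n}))\le\epsilon$ for every $n$.

In the *query model*, an algorithm names $n$ and $t$ and receives the set $m_n(t)$. In the *explicit model*, it receives $\epsilon$ in binary and a polynomial-time procedure that lists $m_n(t)$ for rational $t$. In both models, the game is promised to belong to the class under discussion. Statements about complexity classes refer to the explicit model.

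**2.1 Theorem (Dang, Qi, and Ye (2020); Etessami et al. (2020)):** A fixed point of a nondecreasing self-map of $\{0,\dots,M\}^2$ can be found with $O(\log^2M)$ evaluations. In arbitrary dimension, the problem lies in PLS $\cap$ PPAD.

I will use two standard complete problems. In each, the nodes are $1,\dots,K$, with $K$ written in binary. They are the problems SoD and EoPL in Section 2 of Göös et al. (2022), with the nodes numbered column by column.

**2.2 Theorem (see Göös et al. (2022) and Fearnley et al. (2023)):**

(a) Let a circuit compute a map $\pi$ from nodes to nodes. Call $u$ *active* if $\pi(u)>u$, and suppose node 1 is active. Finding an active $u$ with $\pi(u)$ inactive is PLS-complete.

(b) Let circuits compute successors and predecessors in a directed graph with in-degrees and out-degrees at most one. Suppose every edge leads to a larger node, and node 1 has an outgoing edge. Finding a non-isolated source or sink other than node 1 is complete for CLS $=$ PLS $\cap$ PPAD.

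## 3. Monotone Games with Vector Strategies.

A multifunction $m$ is *proto-differentiable* at a point $(t,x)$ of its graph if the sets $\tau^{-1}(\operatorname{gph}m-(t,x))$ have equal upper and lower limits as $\tau\downarrow0$. The common limit is the graph of the *proto-derivative* $Dm_{t|x}$. I write $e_j$ for the $j$th unit vector and set $m_n(t)=\emptyset$ outside $S_{-n}$.

**Definition (Marx (1993)):** The multifunction $m$ is *monotone* if, for all $t'\ge0$ with $t'\neq0$, the set $Dm_{t|x}(t')$ contains a nonnegative vector whenever it exists and is nonempty.

The game $\Gamma$ is a *forward monotone game* if, for each $n$:

(D1) $S_n=[0,1]^{d_n}$;

(D2) $f_n$ is continuous;

(D3) $m_n$ is monotone;

(D4) if $x$ is a maximal element of $m_n(t)$ and $t_j<1$, then $D(m_n)_{t|x}(e_j)$ exists and is nonempty.

For two players with scalar strategies, these are Marx's conditions (B1)–(B4), up to rescaling. Her multi-player conditions (C1)–(C4) also imply them.

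The game is an *$L$-Lipschitz monotone game* if it satisfies (D1)–(D3) and:

(D5) $m_n$ is proto-differentiable everywhere on its graph and is $L$-Lipschitz on $S_{-n}$ in the Hausdorff distance.

Under (D5), bounded difference quotients show that $D(m_n)_{t|x}(e_j)$ is nonempty for every $x\in m_n(t)$ when $t_j<1$. Thus Lipschitz monotone games are forward monotone.

**Example 3.1.**

Let $h_1,\dots,h_k:S_{-n}\to S_n$ be continuous, piecewise affine, and nondecreasing, and put $f_n(t,x)=\min_i\|x-h_i(t)\|$. Then $m_n(t)=\{h_1(t),\dots,h_k(t)\}$ satisfies (D3) and (D5) for some $L$. It need not have a greatest element.

The local conditions have the following global consequence.

**Definition:** A multifunction $m$ is *upper monotone* if, whenever $t\le t''$ lie in its domain and $x\in m(t)$, some $x''\in m(t'')$ satisfies $x''\ge x$.

**3.1 Theorem:** In a forward monotone game, every $m_n$ is upper monotone.

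## 4. Existence and Best-Response Iteration.

Given Theorem 3.1, existence follows by an argument of Smithson's type. I state it together with the upper bounds needed later.

**4.1 Existence Theorem for Forward Monotone Games:** A forward monotone game has a pure-strategy Nash equilibrium. With $d=\sum_nd_n$, an $\epsilon$-equilibrium can be found with at most $d\lceil1/\epsilon\rceil+1$ queries per player. In the explicit model, finding one reduces to a problem in PLS.

This contains Theorems 4.2 and 4.5 of Marx (1993). It needs neither a Lipschitz condition nor a greatest best response.

If greatest best responses do exist, Theorem 3.1 makes them nondecreasing. In a planar game, we can then compose them, round to a grid, and apply Theorem 2.1. This gives the first row of the table.

## 5. Lipschitz Best Responses.

With two best responses, Tarski's theorem no longer applies directly. A winding number takes its place, and monotonicity allows that number to be computed by binary search.

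**5.1 Theorem:** Consider two-player $L$-Lipschitz monotone games with $d_1=2$ and at most two best responses. Given $L\ge1$ and $\epsilon\le1/2$, an $\epsilon$-equilibrium can be found deterministically with $O(\log^2(L/\epsilon))$ queries, and in polynomial time in the explicit model.

The next example shows what changes with a third best response.

**Example 5.1.**

On the square $Q=[0,R]^2$, call $s=x_1+x_2$ the *time* and $r=x_1-x_2$ the *position*. Write $[a]_b=\max\{-b,\min\{a,b\}\}$. A *track* is a continuous, piecewise affine function of time with slopes in $[-\frac12,\frac12]$. A *strand* is a pair $(\gamma,c)$ of tracks with $|c|\le1$. I call $\gamma(s)$ its position, $c(s)$ its *drift*, and the pair of these numbers its *state*.

A strand defines a map $h:Q\to Q$ by
$$z=[\gamma(s)-r]_1,\qquad w=[c(s)]_{1-|z|},\qquad v=(w+z,\;w-z),\qquad h(x)=\Pi(x+v/6),$$
where $\Pi$ is the coordinatewise projection onto $Q$. The map pushes points toward the track and then along it in the direction of the drift. Lemma A.3 shows that it is nondecreasing.

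Say that the strand is *near* $x$ if $|\gamma(s)-r|<1$. A strand that is not near $x$ has $v=(1,-1)$ if its position exceeds $r$, and $v=(-1,1)$ otherwise.

Now let one strand run between two others, which I call its *guards*. At any point not near the middle strand, its value equals the value of one of the guards. The set of the three values therefore does not reveal on which side the middle strand lies. In the proof of the next theorem, three strands take turns in the middle, and each has its fixed point while it is hidden.

**5.2 Theorem:** For planar 2-Lipschitz monotone games with at most three best responses, finding an $\epsilon$-equilibrium requires:

(a) $\Omega(1/\epsilon)$ queries deterministically;

(b) $\Omega\big(1/(\epsilon\log^2(1/\epsilon))\big)$ queries for a randomized algorithm that succeeds with probability $2/3$.

This holds even if $m_2$ is the identity and $m_1(t)=\{h_A(t),h_B(t),h_C(t)\}$ for three nondecreasing, piecewise affine functions.

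Each of these three functions alone is an easy Tarski instance. The difficulty persists when a program for the best responses is given.

**5.3 Theorem:** For planar 2-Lipschitz monotone games, finding an $\epsilon$-equilibrium is:

(a) CLS-hard with at most three best responses;

(b) PLS-complete with at most $k$ best responses, for each fixed $k\ge4$.

In these games we may take $f_n(t,x)=\operatorname{dist}(x,m_n(t))$. The lower bounds therefore also apply to $\epsilon$-equilibria defined by payoffs, and to algorithms that query payoffs.

## 6. Best Responses that Jump.

Condition (D4) allows a new best response to appear and a dominated one to disappear. This moves the threshold from three best responses to two.

**6.1 Theorem:** For planar forward monotone games with at most two best responses, finding an $\epsilon$-equilibrium is PLS-complete, and the query bounds (a) and (b) of Theorem 5.2 hold. This remains true if both $m_n$ are proto-differentiable everywhere on their graphs.

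Two cases are not settled here. For Lipschitz games with three best responses, I do not locate the problem exactly between CLS and PLS. For Lipschitz games with two, I do not know whether Theorem 5.1 extends to the case in which both players have dimension at least three.

## Appendix

**Proof of Theorem 3.1**

The argument is of the kind used for monotone trajectories by Aubin, Cellina, and Nohel (1977). Write $m=m_n$. By (D1) and (D2), it has nonempty values and a compact graph. It suffices to treat $t''=t+ae_j$ with $a>0$.

Fix $x\in m(t)$ and $\eta>0$, and put $\theta(u)=u_j-t_j$. Consider the points $(u,y)\in\operatorname{gph}m$ with
$$0\le\theta(u)\le a,\qquad\|u-t-\theta(u)e_j\|\le\eta\,\theta(u),\qquad y\ge x-\eta\,\theta(u)(1,\dots,1).$$
They form a compact set containing $(t,x)$. Choose one that maximizes $\theta$. By raising $y$, we may assume that it is maximal in $m(u)$.

Suppose $\theta(u)<a$. By (D3) and (D4), there are $x'\ge0$, numbers $\tau_k\downarrow0$, and points of the graph of the form
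$$(u,y)+\tau_k(e_j,x')+o(\tau_k).$$
For large $k$ these satisfy the three conditions and have larger $\theta$, a contradiction. So $\theta(u)=a$. As $\eta\downarrow0$, any cluster point of $(u,y)$ has the form $(t'',x'')$ with $x''\in m(t'')$ and $x''\ge x$. ‖

**Proof of Theorem 4.1**

Let $M=\lceil1/\epsilon\rceil$, and use the grid of mesh $1/M$. Call a grid profile $x$ *low* if there is $y\ge x$ with $y_n\in m_n(x_{-n})$ for all $n$. The origin is low.

Given such $x$ and $y$, round $y$ down to a grid profile $x^+$, so that $x\le x^+\le y$. By Theorem 3.1, some profile of best responses to $x^+$ lies above $y$. Hence $x^+$ is low. If $x^+=x$, then $x$ is an $\epsilon$-equilibrium. Otherwise the sum of the coordinates rises by at least $1/M$, which can happen at most $dM$ times.

This is a local search on the low profiles, which proves the claims about queries and PLS. Since the graphs are closed, any cluster point of $\epsilon$-equilibria as $\epsilon\downarrow0$ is a Nash equilibrium. ‖

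**Proof of Theorem 5.1**

Regard each $m_n(t)$ as an unordered pair, counting a single value twice.

**A.1 Lemma:** If $t\le t''$, the pairs $m_n(t)$ and $m_n(t'')$ can be matched so that matched elements satisfy $y\le y''$ and $\|y''-y\|\le2L\|t''-t\|$.

**Proof of Lemma A.1:** For the order property, we may assume that $t''-t$ is a positive multiple of some $e_j$. Let $O$ be the relatively open part of the segment $[t,t'']$ on which $m_n$ has two distinct values.

Near a point of $O$, the multifunction consists of two Lipschitz functions with disjoint graphs. Let $a$ be one of them. By (D3) and (D5), $D(m_n)_{u|a(u)}(e_j)$ contains a nonnegative vector when $u_j<1$. Since $a$ is Lipschitz, this vector equals $\partial_ja(u)$ wherever that derivative exists. Thus on each component of $O$, the multifunction consists of two nondecreasing functions.

If $O$ is the whole segment, these functions give the matching. Otherwise, let $u\le u''$ be the first and last points outside $O$. By continuity, both elements of $m_n(t)$ lie below the single value at $u$, and both elements of $m_n(t'')$ lie above the single value at $u''$. Theorem 3.1 orders these two single values, so either matching works.

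For the distance bound, note that the sum of the $i$th coordinates of a pair is their maximum plus their minimum. This sum is therefore $2L$-Lipschitz. The two matched increments are nonnegative, so each is at most $2L\|t''-t\|$. ‖

Let $M=\lceil(32L^2+17)/\epsilon\rceil$, and place a grid of mesh $1/M$ on $S_1$. Let $\hat y$ be the center of the cell containing $y$, breaking ties in each coordinate upward when possible. This rounding is nondecreasing. For a grid point $x$, let $\Phi(x)$ be the list of four vectors
$$\hat y-x,\qquad u\in m_2(x),\quad y\in m_1(u).$$
It costs at most three queries. No vector in it has a zero coordinate.

Apply Lemma A.1 twice. Along a grid edge from $x$ to $x+e_j/M$, the two lists can be matched so that:

- each vector changes by at most $\eta=(4L^2+2)/M$;
- its coordinate other than $j$ does not decrease.

Choose such a matching from the two lists by a fixed rule.

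Number the open quadrants $0,1,2,3$ counterclockwise, starting with the positive one. The *turn* of a matched pair is its change of quadrant modulo 4, taken in $\{-1,0,1,2\}$. The *weight* of an edge is the sum of its four turns. Turns and weights change sign when an edge is traversed backward. For a grid rectangle $P$, let $\omega(P)$ be the total weight of its counterclockwise boundary. This is additive when $P$ is cut in two.

*The whole square has $\omega=16$.* Along each side, all vectors lie in the inward open half-plane. At the four successive corners, all vectors lie in quadrants $0,1,2,3$, respectively. Hence each side has weight 4.

*A cell with $\omega\ne0$ gives an $\epsilon$-equilibrium.* The matchings around the cell split its sixteen vectors into cycles. Some cycle has nonzero total turn, so it is not contained in any open coordinate half-plane. Its vectors are within $8\eta$ of one another, so each has norm at most $8\eta$. For the corresponding $x$, $u$, and $y$, we get $\|y-x\|\le8\eta+1/M\le\epsilon$. Thus $(x,u)$ is an $\epsilon$-equilibrium.

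*The weight of a side of a rectangle costs $O(\log M)$ queries.* Going up a vertical side, a vector with positive first coordinate is always matched to another such vector. The number of these vectors is therefore nondecreasing. It changes on at most four edges, which binary search finds. On a stretch between those edges, no vector changes between the left and right half-planes. The weight of the stretch is then the increase in the number of vectors in quadrants 0 and 2, which can be read from its endpoints. Horizontal sides are treated in the same way, using second coordinates and quadrants 1 and 3.

Now bisect repeatedly, keeping a half with $\omega\ne0$, as in the planar algorithm of Hirsch, Papadimitriou, and Vavasis (1989). We reach a cell after $O(\log M)$ cuts, each costing $O(\log M)$ queries. ‖

**Proof of Theorem 5.2**

I begin with three lemmas that are also used in the later proofs. For a multifunction $F:Q\rightrightarrows Q$ with nonempty values and closed graph, let $\Gamma_F$ be the game with
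$$f_1(t,x)=\operatorname{dist}((t,x),\operatorname{gph}F),\qquad f_2(t,x)=\|x-t\|,$$
rescaled to the unit square. Its best responses are $F$ and the identity. Call $x\in Q$ *almost fixed* if $\operatorname{dist}(x,F(x))\le1/24$. When $\epsilon\le1/(48R)$, player 2's strategy in any $\epsilon$-equilibrium of $\Gamma_F$ rescales to an almost fixed point.

**A.2 Lemma:** Suppose $F$ has nonempty values and is upper monotone. Suppose its graph is a finite union of closed convex polyhedra, each contained in the graph of a nondecreasing function. Then $F$ is proto-differentiable and $\Gamma_F$ is forward monotone.

**Proof of Lemma A.2:** Near each of its points, the graph is a translate of a closed cone, so $F$ is proto-differentiable. If $(t',x')$ lies in this cone, then $(t,x)+\tau(t',x')$ lies in a single polyhedron for all small $\tau\ge0$. Hence $t'\ge0$ implies $x'\ge0$, which gives (D3).

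For (D4), let $x$ be maximal in $F(t)$, with $t_j<R$. For large $k$, choose $x^k\in F(t+e_j/k)$ with $x^k\ge x$. Along a subsequence, the points $(t+e_j/k,x^k)$ lie in one polyhedron and converge. By maximality, their limit is $(t,x)$. By convexity, $(e_j,k(x^k-x))$ is then a tangent vector. ‖

**A.3 Lemma:** The map $h$ of a strand is piecewise affine, nondecreasing, and 2-Lipschitz. Suppose also that $|\gamma|\le W$, that $R\ge W+3$, that $c(s)=1$ for $s\le W+2$, and that $c(s)=-1$ for $s\ge2R-W-2$. Then $\|h(x)-x\|\le1/24$ implies
$$|\gamma(s)-r|\le\tfrac14\quad\text{and}\quad|c(s)|\le\tfrac14.$$

**Proof of Lemma A.3:** The map is continuous and piecewise affine, and $v$ is locally constant where $|\gamma(s)-r|>1$. On the remaining pieces,
$$\partial_1z=\gamma'-1\le-\tfrac12,\qquad\partial_2z=\gamma'+1\ge\tfrac12.$$
Also $\partial_jw$ is either $c'$ or $\pm\partial_jz$, so $|\partial_jw|\le|\partial_jz|$. It follows that $\partial_2v_1\ge0$, $\partial_1v_2\ge0$, and $|\partial_1v_i|+|\partial_2v_i|\le4$. This proves the first statement.

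Now suppose $\|h(x)-x\|\le1/24$. If $z=1$, then $v=(1,-1)$, which forces $x$ to be within $1/24$ of $(R,0)$. This contradicts $r\le\gamma(s)-1$. The case $z=-1$ is symmetric. So $|z|<1$ and $|r|<W+1$.

If some coordinate of $x$ is below $1/6$, then $s<W+2\le R-1$ and $c(s)=1$. One coordinate of $v$ then equals 1, and that coordinate of $x$ moves by $1/6$, a contradiction. Symmetrically, no coordinate exceeds $R-1/6$. Hence the projection is inactive, and $|w|+|z|=\|v\|\le1/4$. This forces $w=c(s)$ and gives both inequalities. ‖

For a finite family of strands, let $F(x)$ be the set of their values $h(x)$. By the two lemmas, $\Gamma_F$ is a planar 2-Lipschitz monotone game.

Next, let $\gamma$ be an unknown track on $[0,T]$ with $\gamma(0)=0$. A *probe* $(\sigma,r)$ *hits* if $|\gamma(\sigma)-r|<1$, and it then returns $\gamma(\sigma)$. Otherwise it returns "miss."

**A.4 Lemma:** Let $T=2^\ell$. Finding $r$ with $|\gamma(T)-r|<1$ requires more than $(T-2)/4$ probes deterministically, and $\Omega(T/\ell^2)$ probes with success probability $2/3$.

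This lemma adapts known hidden-path arguments. For the deterministic part, compare Vavasis (1993). The randomized part follows Bubeck and Mikulincer (2020) in combining the method of Aaronson (2006) with unpredictable paths (Benjamini, Pemantle, and Peres (1998); Häggström and Mossel (1998)).

**Proof of Lemma A.4:** For integers $i,j\ge0$, consider the falling lines $r=2i-\sigma/2$ and the rising lines $r=\sigma/2-2j$. Falling line $i$ and rising line $j$ cross at time $2(i+j)$. A probe *spoils* each line that it would hit, so it spoils at most one of each kind.

An adversary keeps the track fixed up to the crossing of the first unspoiled falling line $i$ and the first unspoiled rising line $j$. If a probe changes these indices to $(i',j')$, it extends the track along rising line $j$ to falling line $i'$, and then along that line to rising line $j'$. It answers according to the fixed part, and answers "miss" at later times. Each extension uses lines unspoiled by all earlier probes, so earlier answers remain correct.

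After $q$ probes, the fixed part ends by time $4q$. If $4q\le T-2$, its two straight continuations are both consistent and end at least 2 apart. No answer is correct for both.

For the randomized bound, it suffices to consider a deterministic algorithm with $q$ probes and a random track. For each dyadic interval $I\subseteq[0,T]$ of length at least 1, choose $\xi_I$ independently and uniformly with $|\xi_I|\le1/(2\ell+2)$. Put
$$\gamma(\sigma)=\sum_I\xi_I\,|I\cap[0,\sigma]|.$$
This is a track, since there are $\ell+1$ scales. Choose $j$ uniformly from $\{0,\dots,T-1\}$, and obtain $\tilde\gamma$ by resampling every $\xi_I$ with $I\subseteq[j,T]$. Given $j$, the two tracks are exchangeable and agree on $[0,j]$.

If $\sigma\ge j+1$, then $[j,\sigma]$ contains one of these intervals of length at least $(\sigma-j)/4$. Given $\gamma$ and $j$, the density of $\tilde\gamma(\sigma)$ is therefore at most $4(\ell+1)/(\sigma-j)$. So, given $\gamma$, the probability that a fixed probe has $\sigma>j$ and hits $\tilde\gamma$ is at most
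$$p=\frac{1+8(\ell+1)(1+\ln T)}{T}.$$

Add to the algorithm a last probe at time $T$ at its answer. Let $E$ be the event that some probe of the run on $\gamma$ has time greater than $j$ and hits $\tilde\gamma$. Define $\tilde E$ with the tracks exchanged. Each event has probability at most $(q+1)p$.

If neither event occurs, induction shows that the two runs coincide and that every probe at a time greater than $j$ misses. In particular, the answer is wrong. The success probability is thus at most $2(q+1)p$. ‖

*The relay.* Let $T,W\ge2$, and let $\gamma$ be a track on $[0,T]$ with $\gamma(0)=0$ and $|\gamma|\le W$. Put $R=3T+4W$. Three strands $A,B,C$ start at positions $-W,0,W$. Divide the time interval $[0,2R]$ into the following consecutive parts:

1. a rest of length $2W$;
2. the *episode* of $B$, of length $2T$;
3. a period of length $2W$ in which $A$ and $B$ exchange positions linearly;
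4. the episode of $A$, of length $2T$;
5. a period of length $2W$ in which $A$ and $C$ exchange positions linearly;
6. the episode of $C$, of length $2T$;
7. a rest of length $2W$.

Let $s^*$ be the midpoint of a strand's episode. During the episode, that strand has position $\gamma(T-|s-s^*|)$, while the other two rest at $\pm W$ as its guards. At all times its drift is $[(s^*-s)/2]_1$. The hypotheses of Lemma A.3 hold.

Now take $W=T$ and let $\gamma$ be unknown. One probe suffices to answer a query to $F$. A hit determines the middle strand's value, and after a miss that value duplicates a guard's value. Outside the episodes, no probe is needed.

By Lemma A.3, an almost fixed point has $|s-s^*|\le1/2$ for some episode and satisfies $|\gamma(T)-r|\le1/2$. Since $R=7T$, the theorem follows from Lemma A.4 by taking $T$ to be the largest power of two with $336T\le1/\epsilon$. ‖

**Proof of Theorem 5.3**

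*Part (a).* Take a graph as in Theorem 2.2(b). Sources and sinks are understood to be non-isolated. Put $p_u=4(u-1)$, $W=4K$, and $T=16K^2+6$.

I use the schedule of the relay. For each episode and each source $u\ne1$, add an *extra* strand. Outside that episode, it agrees in position and drift with the strand that serves as the episode's guard at $W$. The episode's own strand starts at $p_1=0$. The first half of the episode has four stages.

(i) There are $K$ slots of length $8K$. In slot $u$, the extra strand for $u$, if there is one, moves linearly from $W$ to $p_u$. It keeps the guard's drift.

(ii) During a pause of length 4, the drift of the extra strands changes linearly to 1.

(iii) There are $K$ more slots of length $8K$. If $u$ has a successor $u'$, then in slot $u$ the site $p_u$ is vacated and $p_{u'}$ is filled, as described below.

(iv) During a pause of length 2, the drift of all strands between the guards falls linearly to 0.

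The transfer in (iii) avoids crossings by reconnecting paths, in the spirit of Chen and Deng (2009). It takes at most $K$ linear steps, each of length 8:

- The strand at $p_u$ moves to $p_u+2$.
- For $j=u+1,\dots,u'-1$ in turn, if $p_j$ is empty, the strand at $p_j-2$ moves to $p_j+2$. Otherwise, the strands at $p_j-2$ and $p_j$ both advance by 2.
- The strand at $p_{u'}-2$ moves to $p_{u'}$.

By induction, $p_j$ is occupied at the start of slot $u$ exactly when both of the following hold: $j$ is a source or has a predecessor below $u$; and $j\ge u$ or $j$ has no successor. In particular, $p_u$ is occupied and $p_{u'}$ is empty when the transfer begins. At the end of (iii), the occupied sites are those of the sinks.

In the second half of the episode, all positions are retraced. The drift continues down to $-1$ during the reversal of (iv). The extra strands return linearly to the guard's drift during the reversal of (ii). Thus $A$, $B$, and $C$ have the same drifts as in the relay, and Lemma A.3 applies to every strand.

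I claim that $F$ has at most three values. Outside the episodes there are at most three states. Within an episode, distinct states have positions at least 2 apart, except that an extra strand may be close to the guard at $W$ in (i) or its reversal. At a point near both of these states, all other states have positions below $r-1$, so there are at most three values. At every other point, at most one state is near, and the rest contribute only $v=(1,-1)$ or $v=(-1,1)$.

The occupancy rule lets us compute in polynomial time the states near a given point. The least and greatest positions at any time are known. These data determine $F(x)$.

Finally, a strand has $|c|\le1/4$ only during a pause, while it rests at a sink or at a source other than 1. By Lemma A.3, an almost fixed point has $r$ within $1/4$ of such a site. This solves the given instance. Since $R=O(K^2)$, the accuracy $1/(48R)$ has polynomial length.

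*Part (b).* Membership in PLS follows from Theorem 4.1. Take $\pi$ as in Theorem 2.2(a), and again put $p_u=4(u-1)$. Add an active node 0 with $\pi(0)=1$ and $p_0=4K$. Let $T=8K(K+1)$, and divide $[0,T]$ into slots $0,\dots,K$ of length $8K$.

Start one track at $p_u$ for each active $u$. If $u$ and $\pi(u)$ are both active, then all tracks that are at $p_u$ at the start of slot $u$ move linearly to $p_{\pi(u)}$ during that slot. All other tracks rest. Extend the tracks as constants outside $[0,T]$. Call this family $\mathcal T$.

During slot $u$, the resting tracks occupy exactly the sites $p_j$ for which $j$ is a solution, or $j$ is active and greater than $u$. There is at most one moving position. Hence the occupied positions in any interval of bounded length can be listed in polynomial time. At time $T$, every track is at the site of a solution.

Put $W=4K+2$ and $R=T+W+4$. For each $\gamma\in\mathcal T$, take the two strands
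$$\Big(\gamma(s-R),\ \big[\tfrac12(R+T-s)\big]_1\Big)\qquad\text{and}\qquad\Big(\gamma(R-s)+2,\ \big[\tfrac12(R-T-s)\big]_1\Big).$$
They satisfy the hypotheses of Lemma A.3.

Strands of the first kind rest at multiples of 4 and move only after time $R$. Strands of the second kind rest at the other even integers and move only before time $R$. Strands of the same kind have the same drift. So a point is near at most one resting state and one moving state, and $F$ has at most four values.

At any time, the strands of one kind occupy the positions given by the initial sites of $\mathcal T$. The least position therefore lies in $[0,2]$ and the greatest in $[4K,4K+2]$. Both can be found in polynomial time, and so can $F(x)$.

By Lemma A.3, an almost fixed point has $r$ within $1/2$ of $\gamma(T)$ or of $\gamma(T)+2$ for some $\gamma\in\mathcal T$. This identifies a solution. ‖

**Proof of Theorem 6.1**

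Take a finite family of tracks that are constant after time $T$, one of which has $\gamma(0)=0$. Adjoin the two formal tracks $\gamma\equiv\pm\infty$. Put $R=T+1$, and define
$$\zeta_\gamma=\gamma(s)-r,\qquad v_\gamma(x)=\big([3+4\zeta_\gamma]_1,\ [3-4\zeta_\gamma]_1\big).$$
This vector always has a coordinate equal to 1. It equals $(1,1)$ when $|\zeta_\gamma|\le1/2$, equals $(1,-1)$ when $\zeta_\gamma\ge1$, and equals $(-1,1)$ when $\zeta_\gamma\le-1$. Its cross partial derivatives are nonnegative, and its other partial derivatives are at least $-6$. Hence $x+v_\gamma(x)/6$ is nondecreasing.

If some $|\zeta_\gamma|<1/2$, let $V(x)=\{(1,1)\}$. Otherwise, let $V(x)$ consist of the vectors $v_\gamma(x)$ for the nearest track on each side of $r$. Define
$$F(x)=\{(x+v/6)\wedge(R,R)\ :\ v\in V(x),\ x+v/6\ge0\}.$$
This set has at most two elements. I check the hypotheses of Lemma A.2.

*The values are nonempty.* The set $V(x)$ contains a vector with $v_2=1$, which satisfies $x+v/6\ge0$ if $x_1\ge1/6$. The case $x_2\ge1/6$ is symmetric. If both coordinates are below $1/6$, then the track through the origin has $|\zeta_\gamma|\le1/3$, so $V(x)=\{(1,1)\}$.

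*The multifunction is upper monotone.* Every element of $V(x)$ is some $v_\gamma(x)$, and every $v_\gamma(x)$ lies below an element of $V(x)$. So if $x\le x''$ and $v\in V(x)$, there is $v''\in V(x'')$ with $x+v/6\le x''+v''/6$. Nonnegativity passes from the left side to the right, and truncation preserves the order.

*The graph is closed and polyhedral.* Where $\min_\gamma|\zeta_\gamma|=1/2$, one of the two nearest tracks contributes $(1,1)$. So the graph of $V$ is the union of the constant $(1,1)$ over the closed set $\{\min_\gamma|\zeta_\gamma|\le1/2\}$ and two continuous, piecewise affine functions over the closed set $\{\min_\gamma|\zeta_\gamma|\ge1/2\}$. The graph of $F$ is therefore a finite union of closed convex polyhedra, each in the graph of some $(x+v_\gamma(x)/6)\wedge(R,R)$.

Thus $\Gamma_F$ is forward monotone with proto-differentiable best responses.

Suppose $x$ is almost fixed by way of $v_\gamma$. No coordinate of $v_\gamma(x)$ can be $-1$, so $|\zeta_\gamma|<1$. Some coordinate of $v_\gamma(x)$ equals 1, so that coordinate of $x$ is at least $R-1/24$. Hence $s\ge T$ and $|\gamma(T)-r|<1$.

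The set $F(x)$ depends only on the positions of the tracks with $|\zeta_\gamma|<1$. With a single unknown track, one probe therefore answers a query, and Lemma A.4 gives the query bounds. With the family $\mathcal T$ from the preceding proof, $F$ is computable in polynomial time, and every almost fixed point solves the given instance of Theorem 2.2(a). Membership in PLS follows from Theorem 4.1. ‖
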